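\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Convergence of the stable manifold iteration]{A short convergence proof for the stable manifold iteration in control theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note, we give a short proof of the theorem of Chen and Zhu on the radius of convergence and the errors of the Sakamoto--van der Schaft iteration. The setting is theirs: a hyperbolic equilibrium in separated form, with nonlinear terms that vanish at the origin and have Lipschitz constant at most $Ml$ on each ball of radius $l\le L$. We take the nonlinear term along the trajectory as the unknown. One contraction in one weighted norm then gives the solution and both error estimates together. The same argument increases the guaranteed radius by one third, provided that $L$ is also taken one third larger than their threshold.
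\end{abstract}
\maketitle

\section{Introduction}

Feedback laws for infinite horizon optimal control are obtained from stabilizing solutions of stationary Hamilton-Jacobi equations, and these solutions are rarely available in closed form. The graph of the gradient of such a solution is a stable manifold of the associated Hamiltonian system. Sakamoto and van der Schaft \cite{SvdS} used this fact to compute the feedback by an iteration which converges, for small data, to trajectories on the stable manifold. See \cite{HNSY} for an error analysis and a faster variant.

For computation one has to know how small the data must be and how many steps to take. Chen and Zhu \cite[Theorem 3.1]{CZ} answered both questions. They gave an explicit radius for the datum $\xi$ and proved that, within it, the errors of the stable and unstable components after $k$ steps are $O(2^{-k}|\xi|^2e^{-bt})$ and $O(2^{-k}|\xi|^2e^{-2bt})$. Here $b$ is a decay rate of the stable linear part. Their proof bounds the iterates by a coupled quadratic recursion, shows that this recursion is monotone, and computes its limit by radicals. It then bounds successive differences by a second coupled recursion, for which it refers to the argument of \cite{SvdS}, checks that the iterates remain in the Lipschitz region, and sums the differences. We know of no other proof of this quantitative statement.

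The iteration is an instance of the Lyapunov--Perron method, for which there are two standard short arguments. One is an induction on successive differences, followed by a passage to the limit in the integral equation (\cite[Chapter 13]{CL}, \cite[Section 2.7]{Perko}). The other is a contraction on exponentially weighted trajectories; see \cite{Dut} for a version with explicit estimates, and \cite{CZ2} for a recent use of Lyapunov--Perron operators in control. These arguments can be adapted to the theorem of \cite{CZ}. However, they measure the trajectory, whose size is $|\xi|e^{-bt}$. The factor $|\xi|^2$ and the rate $e^{-2bt}$ must then be recovered by a further pass through the integrals, or by recentering and carrying a separate weight for each component.

In this note, we apply the contraction principle to the nonlinear term along the trajectory. Its size is $|\xi|^2e^{-2bt}$ in \emph{both} components, which is already the scale of the desired estimates. The proof consists of one estimate for the linear inhomogeneous system and one application of the Lipschitz assumption. It needs no majorizing sequences, no summation of differences, no limit under an integral, and no second stage for the unstable component. This change of unknown is known for Hammerstein integral equations, where Kumar and Sloan \cite{KS} used it for collocation, and exponential weights are classical. Our contribution is the observation that the two together give the whole theorem of \cite{CZ} in one step.

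Section \ref{s:HJ} recalls how the system under study comes from the Hamilton-Jacobi equation. Section \ref{s:iteration} states the assumptions and the theorem, and compares them with \cite{CZ}. Section \ref{s:example} tests the estimates on a solvable example. The complete proof is in the Appendix. The only result it quotes is Banach's fixed point theorem.

\section{The Hamilton-Jacobi equation and the separated form}\label{s:HJ}

This section is background from \cite{SvdS, CZ} and is not used in the proof. Consider
\begin{equation}\label{e:HJ}
H(x,p)=p^Tf(x)-\tfrac12p^TR(x)p+q(x)=0,\qquad p=\nabla V(x),
\end{equation}
near $0\in\mathbb R^d$. The data are smooth, $R(x)$ is symmetric, $f(x)=Ax+O(|x|^2)$, and $q(x)=\frac12x^TQx+O(|x|^3)$ with $Q$ symmetric. Suppose that the Riccati equation
\[
PA+A^TP-PR(0)P+Q=0
\]
has a symmetric solution $P$ for which $B=A-R(0)P$ is stable, and let $S$ solve $BS+SB^T=R(0)$. The matrix
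\[
T=\begin{bmatrix} I_d&S\\ P&PS+I_d\end{bmatrix}
\]
conjugates the linear part of the Hamiltonian system $\dot x=H_p$, $\dot p=-H_x$ to $\operatorname{diag}(B,-B^T)$. In the new coordinates, which we call $(x,y)$, the system has the form \eqref{e:system} below, with nonlinear terms vanishing to second order at the origin.

\section{The local approximate stable manifolds: convergence}\label{s:iteration}

We consider the system
\begin{equation}\label{e:system}
\begin{cases}
\dot x=Bx+n_s(x,y),\\
\dot y=-B^Ty+n_u(x,y),
\end{cases}
\end{equation}
where $x,y\in\mathbb R^d$. We use the Euclidean norm on $\mathbb R^d$, so that a matrix and its transpose have the same operator norm. For a pair $z=(x,y)$ we put $|z|=|x|+|y|$, and we write $n=(n_s,n_u)$.

\medskip
{\bf Assumption 1:} There are $a,b>0$ with $\|e^{Bt}\|\le ae^{-bt}$ for all $t\ge0$.

\smallskip
{\bf Assumption 2:} The map $n$ is continuous, $n(0)=0$, and there are $L,M>0$ such that
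\[
|n_i(z)-n_i(z')|\le Ml\,|z-z'|,\qquad i\in\{s,u\},
\]
whenever $0<l\le L$ and $|z|,|z'|\le l$.
\medskip

Given $\xi\in\mathbb R^d$, the iteration starts from $x_0(t)=e^{Bt}\xi$, $y_0(t)=0$. For $k\ge0$ and $t\ge0$ it continues by
\begin{equation}\label{e:iteration}
\begin{cases}
\displaystyle x_{k+1}(t)=e^{Bt}\xi+\int_0^te^{B(t-\tau)}n_s(x_k(\tau),y_k(\tau))\,d\tau,\\[3mm]
\displaystyle y_{k+1}(t)=-\int_t^\infty e^{B^T(\tau-t)}n_u(x_k(\tau),y_k(\tau))\,d\tau.
\end{cases}
\end{equation}
The following result is proved in the Appendix. Its last assertion is \cite[Theorem 3.1]{CZ}.

\begin{theorem}\label{t:main}
Let Assumptions 1 and 2 hold, let
\begin{equation}\label{e:radius}
|\xi|\le\min\Big\{\frac{L}{2a},\ \frac{b}{4a^2M}\Big\},
\end{equation}
and put $\theta=2a^2M|\xi|/b\le\frac12$. Then the iterates \eqref{e:iteration} are well defined and satisfy $|x_k(t)|+|y_k(t)|\le2a|\xi|e^{-bt}$, so they tend to $0$ as $t\to+\infty$. They converge uniformly on $[0,\infty)$ to a solution $(x,y)$ of \eqref{e:system} with $x(0)=\xi$, and for all $k\ge0$ and $t\ge0$,
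\begin{equation}\label{e:error}
\begin{aligned}
|x_k(t)-x(t)|&\le\frac{4a^3M}{b}\,\theta^k|\xi|^2e^{-bt},\\
|y_k(t)-y(t)|&\le\frac{4a^3M}{3b}\,\theta^k|\xi|^2e^{-2bt}.
\end{aligned}
\end{equation}
In particular, if $ML\ge\frac{3b}{8a}$ and $|\xi|\le\frac{3b}{16a^2M}$, then all these conclusions hold, and with $C=2a^3M/b$,
\begin{equation}\label{e:CZ}
|x_k(t)-x(t)|\le C\frac{|\xi|^2}{2^{k-1}}e^{-bt},\qquad
|y_k(t)-y(t)|\le C\frac{|\xi|^2}{2^{k-1}}e^{-2bt}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{t:main} gives slightly more than the statement in \cite{CZ}. Under the hypotheses made there, $\theta\le\frac38$. If $ML\ge\frac{b}{2a}$, the radius $\frac{3b}{16a^2M}$ increases to $\frac{b}{4a^2M}$. Also, the Lipschitz condition is needed for one value of $L$ only, whereas \cite{CZ} assumes it for every $L$, with $M=M(L)$ increasing. We do not claim that the radius is optimal.
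\end{remark}

\begin{remark}
Our formulation makes two points of \cite{CZ} precise.

(1) The condition $n(0)=0$ says that the origin is an equilibrium. It belongs to the setting of \cite{CZ} and is used in the proof there, although it is not listed in the assumptions. It cannot be dropped: for $d=1$, $B=-1$, $n_s\equiv1$ and $n_u\equiv0$, we get $x_1(t)\to1$.

(2) The second kernel is printed as $e^{B^T(t-s)}$ in \cite[(3.2)]{CZ}. This is a misprint in the sign. The equivalent differential form \cite[(3.3)]{CZ} and the estimates in the proof there both correspond to \eqref{e:iteration}.
\end{remark}

\section{Example}\label{s:example}

Take $d=1$, $f(x)=-x+x^2$, $R=0$ and $q(x)=x^3/3$ in \eqref{e:HJ}. The Hamiltonian system is already separated:
\[
\dot x=-x+x^2,\qquad \dot y=y-2xy-x^2.
\]
On the convex set $|x|+|y|\le l$, each first partial derivative of the nonlinear terms is bounded by $2l$. Hence we may take $a=b=L=1$ and $M=2$. Theorem \ref{t:main} applies for $|\xi|\le\frac18$, while the radius of \cite{CZ} is $\frac3{32}$.

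Let $0<|\xi|\le\frac18$. The limit of the iteration tends to the origin, so $H$ vanishes along it. Together with the first equation, this gives
\[
x(t)=\frac{\xi e^{-t}}{1-\xi+\xi e^{-t}},\qquad y(t)=\frac{x(t)^2}{3(1-x(t))}.
\]
Therefore, as $t\to+\infty$,
\[
e^{t}\big(x(t)-x_0(t)\big)\to\frac{\xi^2}{1-\xi},\qquad
e^{2t}\big(y(t)-y_0(t)\big)\to\frac{\xi^2}{3(1-\xi)^2}.
\]
Thus, for $k=0$, neither the power $|\xi|^2$ nor the two decay rates in \eqref{e:error} can be improved in general.

\section{Conclusion}

Under Assumptions 1 and 2 and the smallness condition \eqref{e:radius}, the stable manifold iteration is a contraction on the nonlinear terms, and the errors of both components are read off from the solution formula of the linear system. This reproves the convergence theorem on which the local step of the symplectic algorithm of \cite{CZ} rests. The iterates themselves are unchanged, so the estimates apply to that step as it stands.

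\appendix
\section{Proof of Theorem \ref{t:main}}

If $\xi=0$, all iterates vanish. So let $r=2a|\xi|>0$. By \eqref{e:radius}, $r\le L$ and $\theta=aMr/b\le\frac12$. Let $D$ be the set of continuous functions $w=(w_s,w_u):[0,\infty)\to\mathbb R^d\times\mathbb R^d$ with
\[
\|w\|:=\sup_{t\ge0}\,e^{2bt}\max\{|w_s(t)|,|w_u(t)|\}\le Mr^2 .
\]
This is a closed ball in a Banach space.

\smallskip
\emph{Step 1. The linear system.} For $w\in D$, define $Z_w=(X_w,Y_w)$ by
\[
X_w(t)=e^{Bt}\xi+\int_0^te^{B(t-\tau)}w_s(\tau)\,d\tau,\qquad
Y_w(t)=-\int_t^\infty e^{B^T(\tau-t)}w_u(\tau)\,d\tau .
\]
The integrals converge by Assumption 1, and $\dot X_w=BX_w+w_s$, $\dot Y_w=-B^TY_w+w_u$. Both kernels have norm at most $ae^{-b|t-\tau|}$. Integrating this against $\|w-v\|e^{-2b\tau}$ gives, for $w,v\in D$,
\begin{equation}\label{e:linear}
\begin{aligned}
|X_w(t)-X_v(t)|&\le\frac ab\,\|w-v\|\,(e^{-bt}-e^{-2bt}),\\
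|Y_w(t)-Y_v(t)|&\le\frac a{3b}\,\|w-v\|\,e^{-2bt}.
\end{aligned}
\end{equation}

\smallskip
\emph{Step 2. The contraction.} When the two lines of \eqref{e:linear} are added, the negative term absorbs the second line, so
\[
|Z_w(t)-Z_v(t)|\le\frac ab\,\|w-v\|\,e^{-bt}.
\]
Since $Z_0(t)=(e^{Bt}\xi,0)$, the case $v=0$ yields
\begin{equation}\label{e:bound}
|Z_w(t)|\le\big(\tfrac r2+\theta r\big)e^{-bt}\le re^{-bt}.
\end{equation}
Put $\Phi(w)=n\circ Z_w$. By the last two displays, Assumption 2 with $l=re^{-bt}\le L$ gives
\[
\|\Phi(w)\|\le Mr^2,\qquad \|\Phi(w)-\Phi(v)\|\le Mr\,\frac ab\,\|w-v\|=\theta\,\|w-v\|.
\]
So $\Phi$ is a contraction of $D$ into itself, and by Banach's theorem it has a fixed point $w^*\in D$. Since $w^*=n\circ Z_{w^*}$, the pair $(x,y):=Z_{w^*}$ solves \eqref{e:system}, and $x(0)=\xi$.

\smallskip
\emph{Step 3. The iterates.} Definition \eqref{e:iteration} says precisely that $(x_k,y_k)=Z_{\Phi^k(0)}$. Hence the iterates are well defined and obey \eqref{e:bound}. Moreover,
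\[
\|\Phi^k(0)-w^*\|\le\theta^k\|w^*\|\le\theta^kMr^2=4a^2M\theta^k|\xi|^2 .
\]
Thus \eqref{e:linear} with $w=\Phi^k(0)$ and $v=w^*$ gives \eqref{e:error}, and with it the uniform convergence.

Finally, if $ML\ge\frac{3b}{8a}$ and $|\xi|\le\frac{3b}{16a^2M}$, then $2a|\xi|\le\frac{3b}{8aM}\le L$, so \eqref{e:radius} holds. Since $\theta\le\frac12$, \eqref{e:error} implies \eqref{e:CZ}. \hfill$\Box$

\end{document}
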